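# Interpretability Queries over Discounted Perceptrons: A Pisot Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Every fixed query of the interpretability logic FOIL is tractable over complete OBDDs of bounded width. We determine how far this guarantee extends among perceptrons with geometrically decaying weights, in which $m$ Boolean features have weight $\beta^{-i}$ at each level $i$. If $\beta\ge m+1$ or $\beta$ is a Pisot number, these models have bounded width. For every other algebraic $\beta>1$, we prove that fixed FOIL queries are hard for every level of the polynomial hierarchy. With one feature per level, for example, FOIL is tractable when $\beta$ is the golden ratio and hard for every rational $\beta$ strictly between 1 and 2. The same boundary holds for all real $\beta>1$ when arbitrary preprocessing of the model is allowed, assuming that SAT does not have polynomial-size circuits for infinitely many input lengths.

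## 1 Introduction

**Context.** Arenas, Baez, Barceló, Pérez and Subercaseaux [2] introduced FOIL, a first-order language for asking questions about Boolean classifiers. They found a fixed query that is NP-hard over decision trees, and showed that bias detection is NP-hard over perceptrons. Later work raised the bound for decision trees to every level of the polynomial hierarchy [3, 4]. On the positive side, every fixed query is tractable over complete ordered binary decision diagrams (OBDDs) of bounded width [2, Theorem 3].

These lower bounds write the input of a hard problem into the model, either as the branches of a tree or as the weights of a subset-sum instance. They leave open whether the positive result extends to models that have unbounded width but whose structure is fixed in advance.

**Our proposal.** We study this question for exponentially weighted threshold rules. Such a rule observes $m$ Boolean features at each time step, gives weight $\beta^{-i}$ to those observed $i$ steps ago, and compares the total with a threshold. Once $\beta$ and $m$ are fixed, a model is specified by its length and its threshold.

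**Theoretical contributions.** Recall that a *Pisot number* is a real algebraic integer greater than 1 whose other conjugates all have modulus less than 1.

***Intractable bases.*** Suppose that $1<\beta<m+1$ and $\beta$ is not Pisot. If $\beta$ is algebraic, then for every $k$ some FOIL query is $\Sigma_k^{\mathrm P}$-hard over these rules (Theorem 1). The query does not depend on $\beta$ or $m$. The model in the reduction depends only on the size of the input, so the bound survives preprocessing. Under a circuit lower bound for SAT, it also extends to transcendental $\beta$ (Theorem 2).

***Tractable bases.*** In all remaining cases, classical estimates give bounded width (Proposition 2). Hence, unless $\mathrm P=\mathrm{NP}$, the tractability theorem of [2] cannot be extended to a single further algebraic base (Corollary 1).

**Earlier work and techniques.** Pisot numbers are known to govern *regularity* in numeration systems. This was shown for normalization by Berend and Frougny [7], and for representations of zero, with the optimal digit set, by Frougny and Pelantová [11]. Regularity has also been characterized for discounted-sum comparators [6] and for the language of digit strings below a threshold [15]. Failure of regularity rules out one evaluation method, but does not by itself give computational hardness.

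We obtain hardness by defining grids of polynomial size, a strategy used by Kreutzer and Tazari [14] for graphs. Here the logic has only one threshold to work with, and no built-in order or addition. We borrow three ideas:

- ordering features by Isbell's desirability relation [13];
- comparing prefixes by quantifying over their continuations, as in undecidability proofs for non-regular languages [8, 17];
- aligning digits with the powers of a conjugate of $\beta$, as Akiyama and Komornik do [1].

Our main technical steps are a periodic, quantitative form of the last idea, and a way to turn the resulting non-repeating expansion into a small grid.

## 2 A Logic for Discounted Perceptrons

**Background.** An *instance* is a tuple over $\{0,1\}$, and a *partial instance* is a tuple over $\{0,1,\bot\}$. We write $\mathbf e\subseteq\mathbf e'$ if $\mathbf e'$ agrees with $\mathbf e$ wherever $\mathbf e$ is not $\bot$. A model $\mathcal M$ classifies the instances of a given dimension as positive or negative. We identify an instance with its set of features of value 1.

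An OBDD is *complete* if each root-to-leaf path tests all features. Its *width* is the largest number of nodes that test the same feature.

**The logic FOIL.** FOIL is first-order logic over the partial instances of a model. Its predicates are $\subseteq$ and $\mathrm{Pos}$, which holds exactly for the positive instances.

**Models.** Fix a real $\beta>1$ and an integer $m\ge1$. Let
$$D=\{0,\dots,m\},\qquad B=\frac m{\beta-1},\qquad \mathrm{val}(w)=\sum_{i\ge1} w_i\beta^{-i},$$
where $w$ is a finite or infinite word over $D$.

A model in $\mathsf{Geo}(\beta,m)$ has a threshold $t\in\mathbb R$ and $mn$ features, divided into *levels* $1,\dots,n$ of $m$ features each. The *digit word* $w\in D^n$ of an instance counts its ones in each level. The instance is positive if $\mathrm{val}(w)\ge t$.

The *residual* of a prefix $w$ is $\rho(w)=\beta^{|w|}(t-\mathrm{val}(w))$. For a digit $d$ and a word $z$ of length $n-|w|$,
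$$\rho(wd)=\beta\rho(w)-d,\qquad wz\text{ is positive}\iff \mathrm{val}(z)\ge\rho(w).$$
A residual that is at most $0$, or at least $B$, remains so when more digits are read.

**Evaluation problem.** For a fixed formula $\varphi(\bar x)$ and a class $\mathcal C$, the problem $\mathrm{Eval}(\varphi,\mathcal C)$ asks whether $\mathcal M\models\varphi(\bar{\mathbf e})$, given $\mathcal M\in\mathcal C$ and partial instances $\bar{\mathbf e}$. We consider it over $\mathsf{Geo}(\beta,m)$ for algebraic $\beta$, with $n$ in unary and $t\in\mathbb Q(\beta)$ given by its rational coordinates.

The next notion makes sense for every real $\beta$. We say that $\varphi$ has *small circuits* over $\mathcal C$ if there is a polynomial $p$ such that, for each $\mathcal M\in\mathcal C$, some Boolean circuit of size $p(\dim\mathcal M)$ decides $\mathcal M\models\varphi(\bar{\mathbf e})$ on input $\bar{\mathbf e}$. This allows unlimited time to compile $\mathcal M$ into a data structure of polynomial size.

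**Arithmetic.** Let
$$Y_j=\Big\{\sum_{i=0}^{j-1}e_i\beta^i: e_i\in\{-m,\dots,m\}\Big\},\qquad Y=\bigcup_jY_j.$$
The residuals of two words of length $j$ differ by an element of $Y_j$. Call the pair $(\beta,m)$ *dense* if $\beta<m+1$ and $\beta$ is not Pisot, and *discrete* otherwise. We use three known facts.

- **(F1)** If $(\beta,m)$ is dense, then $Y$ is dense in $\mathbb R$ (Feng [10, Theorem 1.2], building on [1]).
- **(F2)** If $\beta$ is algebraic, there is a constant $C$ such that every nonzero $y\in Y_j-Y_j$ satisfies $|y|\ge2^{-Cj}$ (Liouville's inequality).
- **(F3)** If $\alpha$ is algebraic, has modulus 1 and is not a root of unity, there is an integer $C$ such that $|\alpha^q-1|\ge(q+1)^{-C}$ for all $q\ge1$ (Baker's theorem [5, Theorem 3.1]).

In a fixed number field, arithmetic and comparison of real elements take polynomial time. Constants and polynomial bounds below may depend on $\beta$ and $m$.

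## 3 Expressing Grids in the Logic

**Sets of features.** Pass the all-ones instance $\mathbf 1$ as a parameter. A partial instance $x\subseteq\mathbf 1$ then represents the set of its defined features, and $\subseteq$ represents inclusion. Features are the minimal nonempty sets. The set represented by $x$ is a positive instance exactly when
$$\exists y\,\big[\mathrm{Pos}(y)\wedge\forall z\,\big(z\subseteq\mathbf 1\to(z\subseteq y\leftrightarrow z\subseteq x)\big)\big].$$
We may therefore quantify over features and sets of features, pass sets as parameters, and test whether a set is positive.

**Grids.** Let $\mathrm{Row}(c,c')$ and $\mathrm{Col}(c,c')$ be formulas with additional set parameters. An *$N$-grid* for them consists of a model, values for the parameters, and distinct features $c(r,a)$ for $0\le r\le N$ and $1\le a\le N$, such that
$$\mathrm{Row}(c(r,a),c(r',a'))\iff r=r',\qquad \mathrm{Col}(c(r,a),c(r',a'))\iff a=a'.$$
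The features $c(r,a)$ are called *cells*. The following is our main construction.

**Proposition 1.** *There are FOIL formulas $\mathrm{Row}$ and $\mathrm{Col}$ with the following properties for every dense pair $(\beta,m)$.*

*(a) If $\beta$ is algebraic, an $N$-grid with a model in $\mathsf{Geo}(\beta,m)$ can be computed in time polynomial in $N$.*

*(b) If $\beta$ is transcendental, then for infinitely many $N$ there is an $N$-grid with a model in $\mathsf{Geo}(\beta,m)$ of dimension $O(N^5)$.*

The proof is in Appendices A–C, and we outline it here. We choose a threshold with a periodic expansion $\pi\pi\pi\cdots$. An instance can leave this expansion in any block and then approach the threshold greedily, producing blocks $u_1,u_2,\dots$. By periodicity, the same sequence appears wherever the departure happens. Thus one formula defines all shifts of the sequence.

Since the pair is dense, we can arrange that the residuals along this sequence do not repeat for a long time. There are then two possibilities. If nearby shifts disagree in every moderately long window, a window can point to a shift by quoting it, and these pointers form the columns of a grid. Otherwise, the sequence has a long periodic stretch. The stretch must end, and its endpoint defines a translation by a large fixed distance, which again gives columns.

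## 4 Intractable Bases

A grid lets the parameters of a query describe an arbitrary quantified Boolean formula. This gives our two lower bounds, proved in Appendix D.

**Theorem 1.** *For every $k\ge1$ there is a FOIL formula $\varphi_k$ such that $\mathrm{Eval}(\varphi_k,\mathsf{Geo}(\beta,m))$ is $\Sigma_k^{\mathrm P}$-hard, under polynomial-time many-one reductions, for every dense pair $(\beta,m)$ with $\beta$ algebraic.*

A rational Pisot number is an integer. So for $m=1$ the theorem covers every rational discount factor $1/\beta$ strictly between $1/2$ and $1$.

**Theorem 2.** *Let $(\beta,m)$ be any dense pair, and suppose that $\varphi_1$ has small circuits over $\mathsf{Geo}(\beta,m)$. Then SAT has polynomial-size circuits for infinitely many input lengths. If $\beta$ is algebraic, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

These bounds do not rely on subset sum being hard for the given weights. Consider a *Salem number*: a real algebraic integer greater than 1 whose other conjugates have modulus at most 1, with equality for at least one. An example is the root $1.722\ldots$ of $x^4-x^3-x^2-x+1$. For a Salem base, the models can be compiled into OBDDs in polynomial time (Appendix E). Theorem 1 nevertheless applies whenever $\beta<m+1$.

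## 5 Tractable Bases

The matching upper bound follows from estimates of Garsia [12] and of Erdős and Komornik [9], together with [2, Theorem 3]. Appendix E gives the short argument.

**Proposition 2.** *Let $(\beta,m)$ be discrete. The models in $\mathsf{Geo}(\beta,m)$ have complete OBDDs of bounded width, so every FOIL formula has small circuits over this class. If $\beta$ is algebraic, the OBDDs can be computed in polynomial time.*

Together with Theorem 1, this yields the dichotomy.

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$. For algebraic $\beta>1$ and $m\ge1$, the following are equivalent:*

*(a) $\mathrm{Eval}(\varphi,\mathsf{Geo}(\beta,m))$ is in $\mathrm P$ for every FOIL formula $\varphi$;*

*(b) $\mathrm{Eval}(\varphi_1,\mathsf{Geo}(\beta,m))$ is in $\mathrm P$;*

*(c) $\beta\ge m+1$ or $\beta$ is a Pisot number;*

*(d) the models in $\mathsf{Geo}(\beta,m)$ can be compiled in polynomial time into complete OBDDs of bounded width.*

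*Proof.* Clearly (a) implies (b). Theorem 1 gives (b)⇒(c), Proposition 2 gives (c)⇒(d), and [2, Theorem 3] gives (d)⇒(a). ∎

## 6 Final Remarks and Future Work

Under the stated complexity assumptions, bounded width is the only source of tractability for full FOIL over discounted perceptrons. We have not minimized the quantifier alternation of $\varphi_1$, and fragments with few alternations may be tractable for more bases. For transcendental bases, we do not know whether grids of polynomial dimension exist for every $N$. That would strengthen the conclusion of Theorem 2 to $\mathrm{NP}\subseteq\mathrm{P/poly}$ in all cases. Finally, our models are linear recurrent classifiers with a one-dimensional state, and it would be interesting to classify those with larger states.

# Appendix

**Organization.** Appendix A constructs a non-repeating greedy expansion. Appendix B extracts a combinatorial pattern from it, and Appendix C uses that pattern to prove Proposition 1. Appendix D proves Theorems 1 and 2, and Appendix E proves Proposition 2.

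Throughout Appendices A–C, the pair $(\beta,m)$ is dense, so $B>1$. Fix an integer $K\ge1$ with $B_0:=1+B\beta^{-K}<B$, and let $J=(0,B_0]$.

## A Construction of a non-repeating orbit

**Lemma 1.**

*(a) For each $s\in(0,B)$ there is $d\in D$ with $0<\beta s-d\le\max(1,s)$.*

*(b) If $0\le s<B(1-\beta^{-\ell})$, there is $z\in D^\ell$ with $s<\mathrm{val}(z)<s+B\beta^{-\ell}$.*

*Proof.* For (a), take the largest $d\in D$ with $\beta s-d>0$. If $d<m$, then $\beta s-d\le1$. If $d=m$, then $\beta s-d<s$ because $s<B$.

For (b), let $s^*=B(1-\beta^{-\ell})-s$. Applying (a) $\ell$ times gives $z'\in D^\ell$ with $0<s^*-\mathrm{val}(z')<B\beta^{-\ell}$. Set $z_i=m-z_i'$. Then $\mathrm{val}(z)=s+s^*-\mathrm{val}(z')$. ∎

Given a block length $P$ and a word $w\in D^P$, put $T_w(s)=\beta^P(s-\mathrm{val}(w))$. This is the effect of reading $w$ on a residual $s$. Let $T(s)$ be the least positive number among the $T_w(s)$. By Lemma 1(a), $T$ maps $J$ into $J$.

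**Definition 1.** An *orbit of length* $H\le\infty$ consists of a block length $P$ and words $\pi,\pi',u_1,\dots,u_H\in D^P$ such that, with $t=\mathrm{val}(\pi^\infty)$:

1. $\pi$ begins with $0^{K+1}$ and ends with the digit $m$;
2. $s_0:=T_{\pi'}(t)$ lies in $J$, and $s_k:=T(s_{k-1})=T_{u_k}(s_{k-1})$ for $k\ge1$;
3. the numbers $s_k$ are pairwise distinct.

We always choose the $u_k$ so that two with the same value are the same word.

For the threshold $t$, the residual of $\pi^{k+1}$ is $t$, and that of $\pi'u_1\cdots u_k$ is $s_k$. Hence
$$s_k-t\in Y_{(k+1)P}.\tag{1}$$

**Lemma 2.** *If $\beta$ is transcendental, there is an infinite orbit. If $\beta$ is algebraic, an orbit of length $H$ can be computed in time polynomial in $H$.*

*Proof.* We will choose a number $\delta\in Y\cap(0,1]$ and a filler word $w$. Write $\delta=\beta^g(\mathrm{val}(v)-\mathrm{val}(v'))$ with $v,v'\in D^g$, padding both words so that they begin with $0^{K+1}$. Set
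$$\pi=v\,0^K\,w\,m,\qquad P=|\pi|.$$
For the threshold $t=\mathrm{val}(\pi^\infty)$, we have $0<\rho(v)\le B\beta^{-K}$. Therefore $\rho(v')=\rho(v)+\delta\in J$. By Lemma 1(a), $v'$ extends to a word $\pi'\in D^P$ with residual in $J$. Iterating $T$ gives conditions 1 and 2.

To study condition 3, let $e_j$ be the $j$-th digit of $\pi^\infty$ minus the $j$-th digit of $\pi'u_1u_2\cdots$. Define
$$\delta_0=0,\qquad \delta_j=\beta\delta_{j-1}+e_j.$$
Then $\delta_j\in Y_j$ is the difference of the residuals of the two prefixes of length $j$. Both residuals lie in $(0,B)$, since they do so at block boundaries and a residual cannot re-enter this interval. Thus
$$|\delta_j|<B,\qquad \delta_g=\delta,\qquad s_k=t+\delta_{(k+1)P}.$$
We must make $\delta_P,\delta_{2P},\dots,\delta_{(H+1)P}$ distinct. Below, $\sigma$ ranges over embeddings of $\mathbb Q(\beta)$ into $\mathbb C$.

**Case 1: $\beta$ is not an algebraic integer.** Take $v=0^{K+1}1$ and $v'=0^{K+2}$, so that $\delta=1$, and let $w$ be empty. For $j\ge g$, the number $\delta_j$ is a monic integer polynomial in $\beta$ of degree $j-g$. The difference of two of these polynomials is monic up to sign, so it does not vanish at $\beta$.

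**Case 2: $\beta$ is an algebraic integer, and some $\sigma$ with $|\sigma\beta|>1$ is unbounded on $Y\cap(0,1]$.** Choose $\delta$ with $|\sigma\delta|>m/(|\sigma\beta|-1)$, and let $w$ be empty. By induction,
$$|\sigma\delta_{j+1}|\ge|\sigma\beta|\,|\sigma\delta_j|-m>|\sigma\delta_j|\qquad(j\ge g).$$

In both cases the orbit is infinite and $P$ is constant. For algebraic $\beta$, we find each $u_k$ by trying all words in $D^P$.

**Case 3: $\beta$ is an algebraic integer, and every $\sigma$ with $|\sigma\beta|>1$ is bounded on $Y\cap(0,1]$.** If $y\in Y_j$ and $0<|y|\le1$, all conjugates of $y$ have modulus $O(j)$. Their product is a nonzero integer. So there is a constant $C_1$ with
$$|y|\ge(j+1)^{-C_1}\qquad\text{for all nonzero }y\in Y_j.\tag{2}$$

By (F1), $Y\cap(0,1]$ is an infinite set of algebraic integers of $\mathbb Q(\beta)$, so some embedding $\sigma$ is unbounded on it. Embeddings with $|\sigma\beta|<1$ are bounded on all of $Y$. Hence $\alpha:=\sigma\beta$ has modulus 1. It is not a root of unity, since it is conjugate to $\beta$. Let $C_2$ be its constant in (F3).

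Fix $\delta$ with $|\sigma\delta|>mK$, and fix $v,v'$ and $g$ accordingly. Let $\omega$ be the complex number of modulus 1 with $\omega\alpha^{-g}\sigma\delta=|\sigma\delta|$. Put
$$\theta_i=\mathrm{Re}(\omega\alpha^{-i}),\qquad \gamma=m(g+K+1).$$
None of these choices depends on $H$, and we may assume that $H$ exceeds any given constant.

*Choice of $P$.* Let $Q=7(H^2+1)^{C_2}$. Dirichlet's approximation theorem gives $1\le P\le Q$ with $|\alpha^P-1|\le7/Q$, and we find such a $P$ by search. Using (F3),
$$P\ge H^2,\qquad |\alpha^P-1|\le7/P.\tag{3}$$

*Choice of $w$.* The filler occupies the positions $F=\{g+K+1,\dots,P-1\}$ of $\pi$. For $i\in F$, set $\pi_i=m$ if $\theta_i>0$, and $\pi_i=0$ otherwise. Whatever the digits of the other word are,
$$e_{kP+i}\,\theta_i=|e_{kP+i}|\,|\theta_i|\qquad(i\in F).\tag{4}$$

Define $R(k,i)=\mathrm{Re}(\omega\alpha^{-i}\sigma\delta_{kP+i})$. Then $R(0,0)=0$ and
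$$R(k,i)=R(k,i-1)+e_{kP+i}\,\theta_i\qquad(1\le i\le P).$$
Each step changes $R$ by at most $m$, and steps in $F$ never decrease it.

**Claim 1.** *For $0\le k\le H$, we have $R(k+1,0)>R(k,0)+\gamma$.*

*Proof of Claim 1.* We use induction on $k$. First, $R(k,g+K)>0$. For $k=0$ this follows from $R(0,g)=|\sigma\delta|>mK$. For $k\ge1$ it follows from $R(k,0)>\gamma$. By (4), $R(k,i)>0$ for all $i\in F$, and so $\delta_{kP+i}\ne0$.

By (2) and (3), these numbers have modulus at least $P^{-2C_1}$. Let $G=\lceil\log_\beta(BP^{2C_1})\rceil=O(\log P)$. If $e$ vanished at the $G$ positions following $kP+i$, where $i,i+G\in F$, we would have $|\delta_{kP+i+G}|\ge B$. This is impossible. So any $2G+2$ consecutive positions of $F$ include two positions $i<i'$ with $e_{kP+i}\ne0$ and $e_{kP+i'}\ne0$.

For complex numbers $z,z'$ of modulus 1, we have $|\mathrm{Re}\,z|+|\mathrm{Re}\,z'|\ge|\mathrm{Im}(z\overline{z'})|$. Therefore
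$$|\theta_i|+|\theta_{i'}|\ \ge\ |\mathrm{Im}\,\alpha^{i'-i}|\ =\ \tfrac12|\alpha^{2(i'-i)}-1|\ \ge\ \tfrac12(4G+3)^{-C_2}.$$
The positions outside $F$ lose at most $\gamma$ in total. Also, $|\sigma\delta_j|\le mj$ and (3) give
$$|R(k+1,0)-R(k,P)|\le|\alpha^P-1|\,m(H+1)P\le7m(\sqrt P+1).$$
Combining these bounds,
$$R(k+1,0)-R(k,0)\ \ge\ \Big\lfloor\frac{|F|}{2G+2}\Big\rfloor\frac{1}{2(4G+3)^{C_2}}-\gamma-7m(\sqrt P+1).$$
The first term is at least $P/(\log P)^{O(1)}$. Since $P\ge H^2$, the right-hand side exceeds $\gamma$ once $H$ is large enough. This proves the claim.

As $R(k,0)=\mathrm{Re}(\omega\,\sigma\delta_{kP})$, the numbers $\delta_P,\dots,\delta_{(H+1)P}$ are distinct.

It remains to compute the $u_k$. Starting from $s_{k-1}$, list the residuals in $(0,B)$ reachable after $1,\dots,P$ digits, keeping one witnessing word for each. By (2), every list has polynomial size. The least entry of the last list is $s_k$. All numbers involved have polynomial bit length. ∎

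## B From an orbit to a layout

**Definition 2.** An *$N$-layout* for an orbit of length $H$ has *type* I or II, and consists of:

- nonempty intervals $W(r,a)$ of positive integers, for $0\le r\le N$ and $1\le a\le N$, which are disjoint and appear in the lexicographic order of $(r,a)$;
- a word $Z_j$, equal to one of the $u_k$, for each $j$ in an interval with $r\ge1$.

Write $i(r,a)=\min W(r,a)$. The *source* $r^*$ of a row $r\ge1$ is $0$ in type I and $r-1$ in type II. We say that $(r^*,a)$ *matches* $(r,b)$ if
$$Z_j=u_{j-i(r^*,a)}\qquad\text{for all }j\in W(r,b).$$
All indices of $u$ in these comparisons must be at most $H$. For every $r\ge1$ and every $a$, we require:

- in type I, $a$ is the least $b$ such that $(r^*,a)$ matches $(r,b)$;
- in type II, $a$ is the least $b$ such that $(r^*,a)$ does not match $(r,b)$.

The *span* of the layout is $\max W(N,N)$.

**Lemma 3.**

*(a) If $\beta$ is algebraic, an orbit and an $N$-layout for it can be computed in time polynomial in $N$.*

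*(b) Every infinite orbit has $N$-layouts of span $O(N^5)$ for infinitely many $N$.*

*Proof.* We first bound periodic stretches. Suppose that $1\le p<k_0$ and $u_k=u_{k-p}$ for $k_0\le k<k_1$. Then
$$B>|s_{k_1-1}-s_{k_1-1-p}|=\beta^{P(k_1-k_0)}\,|s_{k_0-1}-s_{k_0-1-p}|.$$
The last factor is nonzero, so such a stretch cannot continue forever. If $\beta$ is algebraic, (1) and (F2) bound this factor below by $2^{-Ck_0P}$. Taking logarithms gives
$$k_1\le Ak_0\tag{5}$$
for an integer $A$ that depends only on $\beta$ and $m$.

Let $E=N+N^4$. For (a), use Lemma 2 to compute an orbit of length $H=(A+1)E$.

*An attempt at type I.* Put $W(0,a)=\{a\}$, and divide $\{N+1,\dots,E\}$ into the remaining $N^2$ intervals, each of length $N^2$. For $r\ge1$ and $j\in W(r,b)$, let $Z_j=u_{j-b}$. Then $(0,a)$ matches $(r,a)$. This is a layout of span $E$, unless $(0,a)$ matches $(r,b)$ for some $r$ and some $b<a$.

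*If the attempt fails.* Put $p=a-b<N$ and $k_0=i(r,b)-b$, so that $p<k_0\le E$. The unwanted match says that $u_k=u_{k-p}$ for $k_0\le k<k_0+N^2$. Let $k_1\ge k_0+N^2$ be the first index at which this equality fails. It exists for an infinite orbit by the first paragraph. In (a), it exists and is at most $AE$ by (5).

Take any integer $N'$ with $N\le N'\le(k_1-k_0)/p$. This range is nonempty because $p<N$. We claim that
$$W(r,a)=\{rk_1+ap\},\qquad Z_j=u_{k_1-p}$$
is an $N'$-layout of type II. The intervals are in the required order because $N'p<k_1$. Comparing $(r-1,a)$ with $(r,b)$ reads $u$ at index $k_1+(b-a)p$. For $b<a$, this index lies in $[k_0,k_1)$ and is congruent to $k_1$ modulo $p$, so there is a match. For $b=a$, there is no match, since $u_{k_1}\ne u_{k_1-p}$.

For (a), take $N'=N$. All indices are then at most $AE+N^2\le H$.

For (b), take $N'=\lfloor(k_1-k_0)/p\rfloor$. Then $k_1<E+(N'+1)N=O(N'^4)$, so the span is $O(N'^5)$. Whether or not the attempt succeeds, we have obtained a suitable layout of order at least $N$, and $N$ was arbitrary. ∎

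## C Proof of Proposition 1

Fix an orbit and an $N$-layout of span $L$. Let $\eta$ be the least positive element of $Y_P$, and choose $\ell$ with
$$B\beta^{-\ell}<\min(\eta,\,B-B_0).$$
For algebraic $\beta$, a constant multiple of $P$ will do, by (F2). For a fixed infinite orbit, $\ell$ is a constant.

Let $\mathcal M$ have threshold $t=\mathrm{val}(\pi^\infty)$ and $n=LP+1+\ell$ levels. Divide the first $LP$ levels into consecutive *blocks* $1,\dots,L$ of $P$ levels each. The remaining levels form block $L+1$. Choose the cell $c(r,a)$ to be any feature in block $i(r,a)$.

The formulas use the following sets as parameters:

- $\mathit{Even}$, the union of the even-numbered blocks;
- $\mathit{Ref}$ and $\mathit{Start}$, whose digit words on each of the first $L$ blocks are $\pi$ and $\pi'$, respectively;
- $Z$, whose digit word on block $j$ is $Z_j$ whenever $Z_j$ is defined;
- the union of the blocks that belong to the intervals $W(r,a)$;
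- the set of all cells, and the set of cells $c(r,1)$;
- a set that is empty exactly when the layout has type I.

**Claim 2.** *Let $w,w'$ have the same length, at most $LP+1$, and differ only in their last $P$ digits. If $\rho(w)\in J$ and $\rho(w)<\rho(w')$, there is a suffix $z$ such that $wz$ is positive and $w'z$ is negative.*

*Proof.* We have $\rho(w')-\rho(w)\ge\eta$. At least $\ell$ levels remain, and $\rho(w)\le B_0<B(1-\beta^{-\ell})$. Lemma 1(b) gives $z\in D^{n-|w|}$ with $\rho(w)<\mathrm{val}(z)<\rho(w)+\eta$. ∎

**Defining the order of blocks.** Let $\mathrm{Dom}(f,f')$ say that every positive set containing $f'$ but not $f$ stays positive when $f'$ is replaced by $f$. It holds whenever the level of $f$ is at most that of $f'$.

This relation is transitive. Suppose that $\mathrm{Dom}(f,f')$ and $\mathrm{Dom}(f',f'')$ hold for distinct features, and that a positive set contains $f''$ but not $f$. If it omits $f'$, replace $f''$ by $f'$ and then $f'$ by $f$. Otherwise, make the two replacements in the opposite order.

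Next, let $1\le h\le L$, and take features $f_1$ and $f_2$ at levels $hP$ and $hP+1$. The word $w=\pi^h0$ has residual $\beta t\in(0,B\beta^{-K}]\subseteq J$. Replacing its last two digits $(m,0)$ by $(m-1,1)$ raises the residual by $\beta-1$. Claim 2 shows that $\mathrm{Dom}(f_2,f_1)$ fails. By transitivity, $\mathrm{Dom}(f,f')$ fails whenever $f$ is in a later block than $f'$.

It follows that $f$ lies in an earlier block than $f'$ exactly when
$$\exists f''\,\big[(f\in\mathit{Even}\leftrightarrow f''\notin\mathit{Even})\wedge\mathrm{Dom}(f,f'')\wedge\mathrm{Dom}(f'',f')\big].$$
For the forward direction, take $f''$ in the first level of the block after that of $f$. We can now quantify over blocks through their features, and define the restriction $X_{\le h}$ of a set $X$ to the blocks up to $h$.

**Defining the shifted orbits.** For blocks $i<j\le L$, let $\mathrm{Run}(X,i,j)$ say that $X$ agrees with $\mathit{Ref}$ before block $i$, agrees with $\mathit{Start}$ on block $i$, and satisfies the following for every block $h$ with $i<h\le j$:

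- **(R1)** $X_{\le h}$ is negative.
- **(R2)** Suppose that $X'$ agrees with $X$ before block $h$, that $X'_{\le h}$ is negative, and that $S$ is a set of features after block $h$. If $X'_{\le h}\cup S$ is positive, then so is $X_{\le h}\cup S$.

**Claim 3.** *Suppose that $j-i\le H$ and that $X$ has the required form up to block $i$. Then $\mathrm{Run}(X,i,j)$ holds if and only if, for all $i<h\le j$, the digit word of $X$ on block $h$ has value $\mathrm{val}(u_{h-i})$.*

*Proof.* The residual after block $i$ is $s_0$. Assume inductively that the residual after block $h-1$ is $s_{h-i-1}$. Condition (R1) says that the next residual is greater than 0, and the least such residual is $s_{h-i}\in J$. If $X$ attains this minimum, (R2) holds. If its residual is larger, (R2) fails by Claim 2, using a set $X'$ with word $u_{h-i}$ on block $h$. Finally, $X$ attains the minimum exactly when its word on block $h$ has value $\mathrm{val}(u_{h-i})$. ∎

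**Defining rows and columns.** Two cells are in the same row exactly when the same cells $c(r,1)$ lie in later blocks than they do. This defines $\mathrm{Row}$. The order of blocks and the type parameter then define the source of a row. The blocks of $W(r,b)$ are definable too: they are the blocks in the union of the intervals, starting at $c(r,b)$ and stopping before the next cell, if there is one.

For $c=c(r^*,a)$ and $c'=c(r,b)$, let $\mathrm{Match}(c,c')$ be
$$\exists X\,\big[\mathrm{Run}(X,\,i(r^*,a),\,\max W(r,b))\ \wedge\ X\text{ agrees with }Z\text{ on the blocks of }W(r,b)\big].$$
Words $u_k$ of equal value are equal. So by Claim 3, this formula holds exactly when $(r^*,a)$ matches $(r,b)$.

Let $\mathrm{Link}(c,c')$ say that $c$ lies in the source of the row of $c'$, and that $c'$ is the first cell of its row for which $\mathrm{Match}(c,\cdot)$ is true (in type I) or false (in type II). By Definition 2, the links are exactly the pairs $(c(r^*,a),c(r,a))$.

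The connected components of the links are therefore the columns. Let $\mathrm{Col}(c,c')$ say that $c'$ belongs to every set of cells that contains $c$ and is closed under links in both directions.

The formulas depend on none of $\beta$, $m$ and $N$, and they define an $N$-grid of dimension $m(LP+1+\ell)$. For algebraic $\beta$, Lemma 3(a) provides the orbit and the layout in polynomial time. The parameters and the threshold $t=\mathrm{val}(\pi)/(1-\beta^{-P})$ are then computable in polynomial time, which proves (a). For transcendental $\beta$, fix the infinite orbit of Lemma 2 and apply Lemma 3(b). As $P$ and $\ell$ are constants, this proves (b). ∎

## D Proof of Theorems 1 and 2

*Proof of Theorem 1.* It suffices to treat odd $k$, since for even $k$ we can set $\varphi_k=\varphi_{k+1}$. For odd $k$, deciding quantified Boolean formulas with $k$ alternating blocks, an initial existential block and a CNF matrix is $\Sigma_k^{\mathrm P}$-complete [16].

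Given such a formula with at most $N$ variables and at most $N$ clauses, compute an $N$-grid by Proposition 1(a). Represent variable $a$ by $c(0,a)$, and clause $r\ge1$ by row $r$. Add these parameters:

- $V_i$, the cells of the variables in quantifier block $i$;
- $S$, the cells $c(r,1)$ such that $r$ is a clause;
- $S^+$ and $S^-$, the cells $c(r,a)$ such that variable $a$ occurs in clause $r$ positively and negatively, respectively.

Writing $V=\bigcup_iV_i$ and $X=\bigcup_iX_i$, let $\varphi_k$ be
$$\begin{aligned}
&\exists X_1\subseteq V_1\ \forall X_2\subseteq V_2\cdots\exists X_k\subseteq V_k\ \ \forall c\in S\ \exists c'\ \exists c''\in V\\
&\quad\Big[\mathrm{Row}(c,c')\wedge\mathrm{Col}(c',c'')\wedge\big((c'\in S^+\wedge c''\in X)\vee(c'\in S^-\wedge c''\notin X)\big)\Big].
\end{aligned}$$
The set quantifiers range over truth assignments, and the rest says that every clause has a true literal. By Section 3, this is a fixed FOIL formula. It holds exactly when the given Boolean formula is true. ∎

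*Proof of Theorem 2.* By Proposition 1, there are $N$-grids of dimension polynomial in $N$ for infinitely many $N$, and for all $N$ if $\beta$ is algebraic. Fix such an $N$. Hard-wire the cells and parameters of the grid, together with a small circuit for $\varphi_1$ on its model.

A CNF formula of encoding length $N$ has at most $N$ variables and clauses. A circuit of polynomial size computes $V_1$, $S$, $S^+$ and $S^-$ from it. Composing the two circuits decides satisfiability for inputs of length $N$. ∎

## E Proof of Proposition 2

We first show that $Y\cap(-B,B)$ is finite. If $\beta\ge m+1$, then $B\le1$. Moreover, $|y|\ge1$ and $|e|\le m$ imply $|\beta y+e|\ge1$, so every nonzero element of $Y$ has modulus at least 1. If $\beta$ is Pisot, the elements of $Y\cap(-B,B)$ are algebraic integers of $\mathbb Q(\beta)$ whose conjugates are all uniformly bounded, and there are finitely many of those. Let $\kappa=|Y\cap(-B,B)|$.

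For each $j$, the words of length $j$ have at most $\kappa$ distinct residuals in $(0,B)$. Indeed, subtracting one such residual from all of them gives distinct elements of $Y\cap(-B,B)$.

Build an OBDD that reads the features level by level. Between levels it stores the residual if this lies in $(0,B)$, and otherwise one of the states "$\le0$" and "$\ge B$". Within a level it also stores the number of ones read so far. It accepts if the final state is "$\le0$".

This OBDD is complete and has width at most $m(\kappa+2)$. For algebraic $\beta$ it is computable in polynomial time. For any $\beta$, hard-wiring it into the algorithm of [2, Theorem 3] gives small circuits. ∎

Finally, a Salem base satisfies the hypothesis of Case 3 in Lemma 2, and hence inequality (2). Each level then has polynomially many residuals in $(0,B)$. The same construction therefore produces an OBDD in polynomial time, as stated in Section 4.
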